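# Second-Order Asymptotics of Two-Sample Tests with a Worst-Case Type-I Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divergence test declares that two i.i.d. sequences over $k$ letters have the same distribution when the divergence between their types is below a threshold. Harsha, Ravi, and Koch showed that all smooth $f$-divergences give the same second-order term of the type-II error when the type-I error is constrained at a fixed null distribution. This paper asks which $f$-divergence is best when the constraint must hold for all null distributions simultaneously. The second-order term is determined for every smooth $f$-divergence, and it depends on $f$. At every level $\epsilon$, a best $f$-divergence exists if, and only if, $k\ge4$. The Gutman test is never best: another $f$-divergence test has a strictly larger second-order term against every alternative. For $\epsilon<1/2$, Pearson's test is best on all sufficiently large alphabets.

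## I. Introduction

Let $X^n$ and $Y^n$ be independent i.i.d. sequences with unknown distributions $P_1$ and $P_2$ on $k$ letters. A two-sample test decides between
$$H_0\colon P_1=P_2\qquad\text{and}\qquad H_1\colon P_1\ne P_2 .$$
The Gutman test [2], which is the generalized likelihood ratio test, thresholds the Jensen–Shannon (JS) divergence between the two types. For a fixed type-I error $\epsilon$, the best exponent of the type-II error $\beta_n$ is twice the Bhattacharyya distance $D_{\rm B}$ [3]; see [4]–[6] for related results.

Harsha, Ravi, and Koch [1], building on [7], considered other divergences. For all invariant divergences, which include the smooth $f$-divergences, they obtained
$$-\ln\beta_n=2nD_{\rm B}-\sqrt{nVq}+o(\sqrt n).\tag{1}$$
Here $V$ depends only on $(P_1,P_2)$, and $q$ is the upper $\epsilon$-quantile of $\chi^2_{k-1}$.

In (1), the type-I error is evaluated at a strictly positive null distribution $P$ that stays fixed as $n$ grows. Since $P$ is unknown, however, a test has level $\epsilon$ in the usual sense only if the constraint holds for all $P$ at the same $n$. The two requirements differ even asymptotically, because $P$ may have letters of probability of order $1/n$. (The chi-square approximation in [1, App. C] is stated with constants independent of $P$. Our results show that it cannot hold uniformly.) Such rare letters are sensitive to the whole function $f$. It is therefore natural to ask whether, under the worst-case constraint, there is a best $f$-divergence, and whether it is the JS divergence.

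We show that $q$ in (1) must be replaced by a constant that depends on the divergence. The infimum of this constant over all smooth $f$-divergences is $q$, and it is attained exactly when $k\ge4$. It is never attained by the JS divergence. For $\epsilon<1/2$ and large $k$, it is attained by the triangular discrimination, which gives Pearson's test.

It is well known that chi-square thresholds can be inaccurate for small expected counts. Larntz [8] documented this numerically for the likelihood ratio test, and Williams [9] gave a moment correction. The closest earlier works are those of Loh [10] and Loh and Yu [11], who bounded the limiting size of Pearson's test and of the likelihood ratio test in contingency tables. Computing a limiting size along drifting null distributions is a standard idea [12], and Theorem 1 below combines it with the type-II asymptotics of [1].

Our main contribution, Theorems 2–4, is to decide when the resulting constant equals $q$. This is a lattice point problem. Such problems have long been used to study the one-sample Pearson statistic [13], [14], and for general ellipsoids the error is of order $1/n$ from dimension five on [15]. In the two-sample problem, the axes of the ellipsoid are random, and the corresponding rate already holds in dimension $k-1=3$.

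Sections II and III describe the setting and the tests. Section IV gives the second-order term. Section V determines when an optimal divergence exists, and Section VI treats the Gutman and Pearson tests. The longer proofs are in the appendices.

## II. Problem Formulation

The alphabet is $\{1,\dots,k\}$ with $k\ge2$, and $d\triangleq k-1$. For a test with acceptance region $\mathcal A$, the worst-case type-I error and the type-II error are
$$\bar\alpha_n\triangleq\sup_P\,(P^n\times P^n)(\mathcal A^c),\qquad \beta_n\triangleq(P_1^n\times P_2^n)(\mathcal A).$$
By continuity, restricting the supremum to strictly positive $P$ does not change it. We require $\bar\alpha_n\le\epsilon$ for a given $\epsilon\in(0,1)$.

An *alternative* is a pair $P_1\neq P_2$ of strictly positive distributions. For such a pair, let
$$D_{\rm B}\triangleq-\ln\sum_l\sqrt{P_{1l}P_{2l}},\qquad P^*_l\triangleq e^{D_{\rm B}}\sqrt{P_{1l}P_{2l}},\qquad V\triangleq\tfrac12\operatorname{Var}_{P^*}\!\Big[\ln\frac{P_1}{P_2}\Big]>0 .$$
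In the notation of [1], $V=V_{\rm KL}(P^*\|P_1)+V_{\rm KL}(P^*\|P_2)$.

### A. Notation

The distribution function and the density of $\chi_r^2$ are $F_r$ and $g_r$, and $\chi_0^2=0$. The number $q$ is defined by $F_d(q)=1-\epsilon$. The standard normal density is $\varphi$, and $G,G_1,G_2,\dots$ are independent standard normal variables. The constant $C$ may change from line to line.

## III. $f$-Divergence Tests

**Definition 1.** A *generator* is a smooth convex function $\psi$ on $(-1,1)$ with
$$\psi(t)=t^2+b_3t^3+b_4t^4+O(t^5),\qquad t\to0 .$$
The values $\psi(\pm1)\in(0,\infty]$ are defined as limits. The associated divergence is
$$D_\psi(P\|R)\triangleq\sum_l\frac{P_l+R_l}{2}\,\psi\Big(\frac{P_l-R_l}{P_l+R_l}\Big),$$
where terms with $P_l=R_l=0$ vanish.

This is the $f$-divergence with $f(x)=\frac{x+1}{2}\psi(\frac{x-1}{x+1})$. Up to a positive factor, every $f$-divergence with smooth $f$ and $f''(1)>0$ has this form. The following examples all have $b_3=0$.

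| Divergence, up to a factor | Generator | $b_4$ |
|---|---|---|
| Jensen–Shannon | $\psi_{\rm JS}(t)=(1+t)\ln(1+t)+(1-t)\ln(1-t)$ | $1/6$ |
| Squared Hellinger | $2-2\sqrt{1-t^2}$ | $1/4$ |
| Triangular discrimination | $t^2$ | $0$ |
| Perimeter type, $\delta>0$ | $\psi_\delta(t)=2\delta(\sqrt{\delta^2+t^2}-\delta)$ | $-1/(4\delta^2)$ |

For $\delta=1$, the last example is the perimeter divergence [16].

Let $M_l$ and $S_l$ be the sum and the difference of the counts of letter $l$ in $X^n$ and $Y^n$. The test with threshold $c$ accepts $H_0$ if
$$W_n\triangleq2nD_\psi(P_{X^n}\|P_{Y^n})=\sum_{l=1}^kM_l\,\psi(S_l/M_l)<c,$$
where $P_{X^n}$ and $P_{Y^n}$ are the types. Let $\beta_n^*$ be the infimum of $\beta_n$ over all thresholds with $\bar\alpha_n\le\epsilon$, and let $\beta_n^*=1$ if there is no such threshold. The second-order term is
$$\beta''_\psi\triangleq\lim_{n\to\infty}\frac{-\ln\beta_n^*-2nD_{\rm B}}{\sqrt n}.$$

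## IV. The Second-Order Term

For $0\le\lambda<\infty$, let $M$ and $S$ be the sum and the difference of two independent Poisson variables of mean $\lambda/2$. Equivalently, $M$ is Poisson with mean $\lambda$, and $S$ is a sum of $M$ independent fair signs. Define
$$T_\lambda\triangleq M\psi(S/M),\qquad Z_\lambda\triangleq S/\sqrt M,$$
both being zero if $M=0$. Further let $Z_\infty\triangleq G$ and $T_\infty\triangleq G^2$. For $\boldsymbol\lambda\in[0,\infty]^d$, let $W_{\boldsymbol\lambda}\triangleq\sum_{l=1}^dT_{\lambda_l}$. In all such sums, the terms are independent.

**Theorem 1.** *For every generator $\psi$ and every alternative, $\beta''_\psi=-\sqrt{Vc_\psi}$, where*
$$c_\psi\triangleq\inf\big\{c\colon\ \Pr(W_{\boldsymbol\lambda}>c)\le\epsilon\ \text{ for all }\boldsymbol\lambda\in[0,\infty]^d\big\}\in[q,\infty].\tag{2}$$

*Proof:* See Appendix A. ∎

Since $c_\psi$ does not depend on the alternative, it ranks the divergences in the same way against all alternatives. It can be infinite. For the KL divergence, $\psi(1)=\infty$, so $\Pr(T_\lambda=\infty)=1/4$ at $\lambda=2\ln2$. Hence $c_\psi=\infty$ whenever $\epsilon<1-(3/4)^d$.

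## V. Optimal Divergences

We call $\psi$ *optimal* for $(k,\epsilon)$ if $c_\psi=q$. By the right-continuity of distribution functions, this is equivalent to
$$\Pr(W_{\boldsymbol\lambda}\le q)\ge F_d(q)\qquad\text{for all }\boldsymbol\lambda\in[0,\infty]^d.\tag{3}$$

**Theorem 2.** *Let $k\ge2$ and $0<\epsilon<1$.*

1. *As $\delta\to0$, $c_{\psi_\delta}\to q$. Hence $\inf_\psi c_\psi=q$.*
2. *If $k\le3$, then no generator is optimal.*
3. *If $k\ge4$, then $\psi_\delta$ is optimal for all sufficiently small $\delta$.*

*Proof:* The argument is outlined below and carried out in Appendix D. ∎

Thus, for $k\le3$, every smooth $f$-divergence test is strictly outperformed by another one. For $k\ge4$, the expansion (1) is achieved with $\bar\alpha_n\le\epsilon$ for every $n$.

### A. Proof Outline of Theorem 2

A letter with expected count $\lambda$ perturbs the chi-square law in two ways.

**Lemma 1.** *Fix $\psi$ and $c>0$. As $\lambda\to\infty$,*
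$$\Pr(T_\lambda+\chi^2_{d-1}\le c)=F_d(c)-\frac{A+o(1)}{\lambda}+\frac{\Omega(\sqrt{c\lambda})+o(1)}{\lambda^{k/4}},\tag{4}$$
*where*
$$A=\tfrac12g_{d+2}(c)+\big(3b_4-\tfrac12-\tfrac{15}4b_3^2\big)g_{d+4}(c)+\tfrac{15}4b_3^2\,g_{d+6}(c)\tag{5}$$
*and*
$$\Omega(x)=4\varphi(\sqrt c)\,c^{(k-2)/4}\sum_{j\ge1}\frac{e^{-\pi^2cj^2/2}\cos(\pi jb_3c)}{(2\pi j)^{k/2}}\cos\Big(2\pi jx-\frac{\pi k}4\Big).\tag{6}$$
*The periodic function $\Omega$ takes negative values.*

*Proof:* See Appendix B. ∎

The term $-A/\lambda$ can be made favorable by choosing $b_4$ very negative, whereas no generator removes the oscillating term. For $k\le3$, the oscillation dominates and (3) fails. This obstruction may be numerically very small, because of the Gaussian factor in (6).

For $k\ge4$, the oscillation is at most of order $1/\lambda$. To prove (3), we need this bound uniformly when several letters are rare on different scales.

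**Lemma 2.** *Fix $d\geq 1$ and a compact set $I\subset(0,\infty)$. There is a constant $C$ such that, for all $c\in I$, $\boldsymbol w\in[\frac12,1]^d$, and $\boldsymbol\lambda\in[1,\infty]^d$,*
$$\Big|\Pr\Big(\sum_lw_lZ_{\lambda_l}^2\le c\Big)-\Pr\Big(\sum_lw_lG_l^2\le c\Big)\Big|\le C\big(\lambda_*^{-1}+\lambda_*^{-k/4}\big),$$
*where $\lambda_*\triangleq\min_l\lambda_l$.*

*Proof:* See Appendix C. ∎

Replacing $t^2$ by $\psi_\delta$ gains an acceptance probability of order $\min\{1,1/(\delta^2\lambda_*)\}$. For $k\ge4$ and small $\delta$, this exceeds the error in Lemma 2 unless $\lambda_*$ is bounded. The bounded case follows by compactness.

## VI. The Gutman and Pearson Tests

**Theorem 3.** *If $b_3=0$ and $b_4\ge1/6$, then $c_\psi>q$ for all $k$ and $\epsilon$. In particular, for every $(k,\epsilon)$ there is a $\delta>0$ such that $\beta''_{\psi_\delta}>\beta''_{\psi_{\rm JS}}$ against every alternative.*

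*Proof:* By (5), $A>0$. Apply (4) with $c=q$, letting $\lambda\to\infty$ along a sequence on which $\Omega(\sqrt{q\lambda})$ is a negative constant. Then (3) fails at $\boldsymbol\lambda=(\lambda,\infty,\dots,\infty)$. The last claim follows from Theorem 1 and Part 1 of Theorem 2. ∎

It was asked in [1, Sec. VI] whether a non-invariant divergence can improve on the Gutman test at second order. Under the worst-case constraint, an invariant divergence already does so, against all alternatives at once. On large alphabets, a classical one suffices.

**Theorem 4.** *If $\epsilon<1/2$, then $\psi(t)=t^2$ is optimal for all $k\ge k_0(\epsilon)$. If $\epsilon\ge1/2$, then it is optimal for no $k$.*

*Proof:* See Appendix E. ∎

Since $\psi_\delta(t)\le t^2$, Theorems 2 and 4 imply that, for each $\epsilon<1/2$, a single generator $\psi_\delta$ is optimal for all $k\ge4$. The next result measures the loss of a nonoptimal generator.

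**Proposition 1.** *Let $\psi$ be bounded. For fixed $\epsilon$ and for fixed $k$, respectively,*
$$\lim_{k\to\infty}\frac{c_\psi}{q}=\sup_{\lambda\in[0,\infty]}\mathbb E\,T_\lambda,\qquad\qquad \lim_{\epsilon\to0}\frac{c_\psi}{q}=\sup_{t\ne0}\frac{\psi(t)}{\psi_{\rm JS}(t)} .$$

*Proof:* See Appendix F. ∎

For the JS divergence, the terms with $M\le7$ already give $\mathbb E\,T_3>1.2$. On large alphabets, the magnitude of the second-order term of the Gutman test therefore exceeds that in (1) by more than 9%.

The loss is also visible for $k=2$ and $\epsilon=0.05$. At $\lambda=4$, one Poisson count is zero and the other is at least three with probability $2e^{-2}(1-5e^{-2})>0.087$. Hence $c_{\psi_{\rm JS}}\ge6\ln2\approx4.16$, whereas $q\approx3.84$.

Our results concern deterministic thresholds, as in [1], and do not cover permutation tests. We have not determined the smallest possible $k_0(\epsilon)$.

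## Appendix A: Proof of Theorem 1

### A. Limits Under the Null Hypothesis

Let $P^{(n)}$ be null distributions with $P_k^{(n)}\ge1/k$ and $2nP^{(n)}_l\to\lambda_l$ for $l\le d$. We claim that $W_n$ converges in distribution to $W_{\boldsymbol\lambda}$ on $[0,\infty]$.

Passing to subsequences, we may assume that $P^{(n)}\to P$. Let $I=\{l\le d\colon\lambda_l<\infty\}$, and let $J$ contain the other letters, including $k$. Evaluate the characteristic function of the counts of $X^n$ at $u_l$ for $l\in I$ and at $v_l(2nP_l^{(n)})^{-1/2}$ for $l\in J$. Its logarithm is
$$\sum_{I}\frac{\lambda_l}2(e^{iu_l}-1)+i\sqrt{\frac n2}\sum_Jv_l\sqrt{P^{(n)}_l}-\frac14\Big[\sum_Jv_l^2-\Big(\sum_Jv_l\sqrt{P_l}\Big)^2\Big]+o(1).$$
For $Y^n$ we use $-v_l$, so the middle terms cancel.

Hence the counts in $I$ converge to independent Poisson variables. Jointly with them, the vector $(S_l(2nP_l^{(n)})^{-1/2})_{l\in J}$ converges to an independent Gaussian vector whose covariance is a projection of rank $|J|-1$. Since $M_l/(2nP^{(n)}_l)\to1$ in probability for $l\in J$, these letters contribute $\chi^2_{|J|-1}$. This proves the claim.

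### B. The Threshold

Taking $\boldsymbol\lambda=(\infty,\dots,\infty)$ in (2) shows that $c_\psi\ge q$.

If $c<c_\psi$, then $\Pr(W_{\boldsymbol\lambda}>c)>\epsilon$ for some $\boldsymbol\lambda$. Choosing $P^{(n)}_l=\min\{\lambda_l/(2n),1/k\}$ for $l\le d$ shows that $\bar\alpha_n>\epsilon$ for all large $n$.

Now let $c>c'>c_\psi$, and suppose that the threshold $c$ gives $\bar\alpha_n>\epsilon$ infinitely often. After relabeling the letters and passing to a subsequence, the claim yields a $\boldsymbol\lambda$ with $\Pr(W_{\boldsymbol\lambda}\ge c)\ge\epsilon$. In particular, $\boldsymbol\lambda\ne\mathbf 0$. The values $m\psi(s/m)$ with $s\equiv m\pmod 2$ are dense in $[0,\infty)$, so $\Pr(c'<W_{\boldsymbol\lambda}<c)>0$. Thus $\Pr(W_{\boldsymbol\lambda}>c')>\epsilon$, which contradicts (2).

The infimum of the permissible thresholds therefore tends to $c_\psi$.

### C. The Type-II Error

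Since $\beta_n$ is monotone in the threshold, it remains to show that, for each fixed $c>0$,
$$-\ln\beta_n=2nD_{\rm B}-\sqrt{nVc}+o(\sqrt n).\tag{7}$$
This is essentially [1, Th. 2]. We give a short proof that covers types on the boundary of the simplex.

Let $\theta$ be $\frac12\ln(P_1/P_2)$ minus its mean under $P^*$. Set $U_l=S_l/\sqrt{2nP_l^*}$ and $e_l=\theta_l\sqrt{2P_l^*/V}$. Then $\boldsymbol e$ is a unit vector orthogonal to $\sqrt{P^*}$. As $\sum_lS_l=0$, a change of measure gives
$$\beta_n=e^{-2nD_{\rm B}}\,\mathbb E\big[\mathbf 1\{W_n<c\}\exp\big(\sqrt{nV}\langle\boldsymbol U,\boldsymbol e\rangle\big)\big],\tag{8}$$
where both sequences are drawn from $P^*$.

Fix $\eta\in(0,1/2)$. The vector $\boldsymbol U$ converges to a standard Gaussian vector on the hyperplane orthogonal to $\sqrt{P^*}$, and $W_n-\|\boldsymbol U\|^2\to0$ in probability. So the event $\{W_n<c,\ \langle\boldsymbol U,\boldsymbol e\rangle>\sqrt c-\eta\}$ has probability bounded away from zero. This gives the required lower bound on $\beta_n$.

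By convexity, $\psi(t)\ge t^2/C$ on $[-1,1]$. Hence $W_n<c$ implies $S_l=O(\sqrt n)$ for all $l$, and the exponent in (8) is $O(\sqrt n)$. The event that $|M_l/(2nP_l^*)-1|>\eta$ for some $l$ has exponentially small probability, so it contributes $o(1)$ to the expectation. Outside this event, $W_n<c$ implies $\|\boldsymbol U\|^2\le(1+2\eta)c$ for large $n$. Letting $\eta\to0$ proves (7). ∎

## Appendix B: Proof of Lemma 1

Let $\nu=(d-1)/2$, so that $\nu+1=k/2$. Let $h(y)=\Pr(\chi^2_{d-1}\le c-y)$. For $y\le c$, we have $h(y)=(c-y)^\nu h_0(y)$, where $h_0$ is smooth and $h_0(c)=2^{-\nu}/\Gamma(\nu+1)$.

We first condition on $M=m$. The function $\Psi_m(x)=m\psi(x/\sqrt m)$ converges to $x^2$, with all derivatives, on compact sets. By series inversion, the interval $\{\Psi_m\le w^2\}$ has endpoints
$$x_\pm(w)=\pm w-\frac{b_3w^2}{2\sqrt m}\pm\Big(\frac{5b_3^2}8-\frac{b_4}2\Big)\frac{w^3}m+O(m^{-3/2}),\tag{9}$$
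uniformly in $0\le w\le\sqrt c$. Define
$$\varphi_m(x)=\varphi(x)\Big(1-\frac{x^4-6x^2+3}{12m}\Big),\qquad u_m(x)=\varphi_m(x)\,h(\Psi_m(x)),$$
where $u_m=0$ outside $\{\Psi_m\le c\}$.

For $s\equiv m\pmod2$ and bounded $s/\sqrt m$, Stirling's formula gives
$$\Pr(S=s\mid M=m)=\frac{2}{\sqrt m}\big(\varphi_m(s/\sqrt m)+O(m^{-2})\big).$$
With $\hat u(\xi)=\int u(x)e^{-i\xi x}dx$, Poisson summation then yields
$$p_m\triangleq\mathbb E[h(T_\lambda)\mid M=m]=\sum_{j\in\mathbb Z}(-1)^{jm}\,\hat u_m(\pi j\sqrt m)+O(m^{-2}).\tag{10}$$
For $\nu=0$, the series is summed symmetrically and counts a lattice point at a jump of $u_m$ with half weight. We restore the other half in (11).

*The term $j=0$.* We use (9) together with
$$w\varphi(w)=g_3(w^2),\qquad w^3\varphi(w)=3g_5(w^2),\qquad w^5\varphi(w)=15g_7(w^2).$$
Uniformly in $0\le y\le c$, this gives
$$\int_{\{\Psi_m\le y\}}\varphi_m=F_1(y)-\frac{\frac12g_3(y)+(3b_4-\frac12-\frac{15}4b_3^2)g_5(y)+\frac{15}4b_3^2g_7(y)}m+O(m^{-3/2}).$$
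Setting $y=c-\chi^2_{d-1}$ and averaging adds $d-1$ degrees of freedom to each term. Hence $\hat u_m(0)=F_d(c)-A/m+O(m^{-3/2})$.

*The terms $j\ne0$.* Write $x_\pm=x_\pm(\sqrt c)$. On its support, $u_m$ equals $(x-x_-)^\nu(x_+-x)^\nu$ times a function that converges with all derivatives. At both endpoints we apply the expansion [17, Sec. 2.8]
$$\int_0^\infty x^\nu v(x)e^{-i\xi x}dx=\Gamma(\nu+1)v(0)(i\xi)^{-\nu-1}+O(|\xi|^{-\nu-2}).$$
It is uniform over smooth $v$ with a common compact support and uniformly bounded derivatives of each order. (To see this, subtract from $v$ a polynomial times $e^{-x}$ that matches sufficiently many derivatives at zero, and integrate the remainder by parts.)

Let $K=\varphi(\sqrt c)c^{\nu/2}$ and $\Xi(x)=\sum_{j\ne0}(i\pi j)^{-k/2}e^{i\pi jx}$. We obtain
$$p_m=F_d(c)-\frac Am+\frac{K}{m^{k/4}}\Big[\Xi(m+\sqrt m\,x_+)+\Xi(m-\sqrt m\,x_-)+o(1)\Big]+O(m^{-3/2}).\tag{11}$$
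The function $\Xi$ has period two and is continuous if $\nu>0$. If $\nu=0$, we take the version $\Xi(x)=1-x$ on $[0,2)$, which gives lattice points at the jumps their full weight.

*Averaging over $M$.* The event $|M-\lambda|>\lambda/2$ has exponentially small probability, and $M/\lambda\to1$ in probability. By the local limit theorem, $(\sqrt M-\sqrt\lambda,\ M\bmod2)$ converges in distribution to $(G/2,B)$, where $B$ is an independent fair bit. By (9), $\pm\sqrt m\,x_\pm=\sqrt{cm}\mp b_3c/2+o(1)$.

Since $\Xi$ is bounded and continuous almost everywhere, along any sequence with $\sqrt{c\lambda}\to x$ modulo two, the mean of the bracket in (11) tends to
$$\sum_\pm\mathbb E\,\Xi\Big(B+x+\frac{\sqrt c\,G}2\mp\frac{b_3c}2\Big).$$
Averaging over $B$ removes the odd harmonics. Averaging over $G$ multiplies the harmonic $2j$ by $e^{-\pi^2cj^2/2}$. The limit is therefore $\Omega(x)/K$, which proves (4).

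Finally, $\cos(\pi b_3c)$ and $\cos(2\pi b_3c)$ cannot both vanish. Thus $\Omega$ is continuous, has mean zero, and is not identically zero, so it takes negative values. ∎

## Appendix C: Proof of Lemma 2

We may assume that $\lambda_*$ is large. We may also assume that all $\lambda_l$ are finite. The other cases follow by weak convergence, because the limit law is continuous once some $\lambda_l$ is infinite.

### A. A Continuous Denominator

Fix a smooth function $0\le\vartheta\le1$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For large $\lambda$, let $r_\lambda$ be the probability density proportional to
$$\varphi(y)\Big(1+\frac{y^3-3y}{6\sqrt\lambda}\Big)\vartheta(y\lambda^{-1/8}).$$
The normalizing constant is $1+O(1/\lambda)$, and the densities $r_\lambda$ form a bounded set in the Schwartz space.

Let $\tilde M=\lambda+\sqrt\lambda\,Y$ with $Y\sim r_\lambda$, so that $\lambda/2\le\tilde M\le2\lambda$. Define a positive measure on $\mathbb Z\times(0,\infty)$ by
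$$\mu_\lambda(\{s\}\times dv)=v^{-1/2}\varphi(s/\sqrt v)\Pr(\tilde M\in dv).$$
Poisson summation in $s$ gives
$$\int e^{i\tau s^2/v}d\mu_\lambda=(1-2i\tau)^{-1/2}\sum_{j\in\mathbb Z}\mathbb E\exp\Big(-\frac{2\pi^2j^2\tilde M}{1-2i\tau}\Big).\tag{12}$$
In particular, $\mu_\lambda$ has total mass $1+O(e^{-\lambda})$.

Round $v$ to the integer $m\equiv s\pmod2$ with $v\in[m-1,m+1)$. Put $y=(m-\lambda)/\sqrt\lambda$ and $x=s/\sqrt m$. For $|x|,|y|\le\lambda^{1/9}$, both the rounded measure and the law of $(S,M)$ assign to $(s,m)$ the mass
$$\frac{2\varphi(x)\varphi(y)}{\sqrt{\lambda m}}\Big[1+\frac{y^3-3y}{6\sqrt\lambda}+O\Big(\frac{1+x^4+y^6}\lambda\Big)\Big].$$
This follows from the midpoint rule for the former and from Stirling's formula for the latter. The error terms sum to $O(1/\lambda)$. Outside this range, the law of $(S,M)$ has mass $O(1/\lambda)$, and hence so does the rounded measure. The two measures are thus within $O(1/\lambda)$ in total variation.

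Since $|m/v-1|\le2/\lambda$, the event $\{\sum_lw_ls_l^2/m_l\le c\}$ lies between the events $\{\sum_lw_ls_l^2/v_l\le c(1\mp2/\lambda_*)\}$. The Gaussian probability in the lemma is Lipschitz in $c$ on compact subsets of $(0,\infty)$, uniformly in $\boldsymbol w$. After slightly enlarging $I$, it therefore suffices to prove
$$\Delta\triangleq\Big(\bigotimes_l\mu_{\lambda_l}\Big)\Big(\sum_lw_l\frac{s_l^2}{v_l}\le c\Big)-\Pr\Big(\sum_lw_lG_l^2\le c\Big)=O(\lambda_*^{-k/4}).\tag{13}$$

### B. Amplitude Bounds

For $\tau\ge1/2$, write
$$\frac{2\pi^2j^2}{1-2i\tau}=i\omega+\eta,\qquad\omega=\frac{\pi^2j^2}\tau,\qquad\eta=\frac{\pi^2j^2}{\tau(2\tau+i)}.$$
Then $\operatorname{Re}\eta\ge|\eta|/\sqrt2$ and $|\tau\,\partial_\tau\eta|\le2|\eta|$. The $j$-th expectation in (12) equals $e^{-i\pi^2j^2\lambda/\tau}a_{j,\lambda}(\tau)$, where
$$a_{j,\lambda}(\tau)=\int e^{-i\omega\sqrt\lambda\,y}\,e^{-\eta v}\,r_\lambda(y)\,dy,\qquad v=\lambda+\sqrt\lambda\,y .$$

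On the support of $r_\lambda$ we have $v\ge\lambda/2$. Hence $e^{-\eta v}$ and $\eta ve^{-\eta v}$, together with their $y$-derivatives of any fixed order, are bounded uniformly in $j$, $\tau$, and $\lambda$. Applying $\tau\partial_\tau$ multiplies the integrand by $i\omega\sqrt\lambda\,y-(\tau\partial_\tau\eta)v$. Integrating by parts in $y$ up to $k+1$ times therefore gives
$$|a_{j,\lambda}(\tau)|+\tau|a_{j,\lambda}'(\tau)|\le C\big(1+j^2\sqrt\lambda/\tau\big)^{-k}.\tag{14}$$

### C. Inversion

Neither law in (13) has an atom at $\pm c$. In the product of the transforms (12), the term $\boldsymbol j=\mathbf 0$ is the Gaussian transform. Lévy's inversion formula for the interval $[-c,c]$ gives
$$\Delta=\frac2\pi\operatorname{Re}\int_0^\infty\frac{\sin c\tau}\tau\sum_{\boldsymbol j\in\mathbb Z^d\setminus\{\mathbf 0\}}\ \prod_l\frac{\mathbb E\exp\big(-2\pi^2j_l^2\tilde M_l/(1-2iw_l\tau)\big)}{(1-2iw_l\tau)^{1/2}}\,d\tau$$
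as an improper integral. The series converges absolutely and uniformly on bounded intervals. The range $\tau\le1$ contributes $O(e^{-\lambda_*})$.

Consider a block $[\Lambda,2\Lambda]$ with $\Lambda\in\{1,2,4,\dots\}$, and put $x=\Lambda/\sqrt{\lambda_*}$. The term $\boldsymbol j$ is a combination of the two functions $e^{i(\pm c\tau-B/\tau)}H(\tau)$, where $B=\pi^2\sum_lj_l^2\lambda_l/w_l$. By (14),
$$|H(\tau)|+\Lambda|H'(\tau)|\le C\Lambda^{-1-d/2}\prod_l(1+j_l^2/x)^{-k}.$$

We use van der Corput's lemma [18, Ch. VIII, Sec. 1.2]. If a real phase $\Phi$ has a monotone derivative with $|\Phi'|\ge\sigma$ on an interval, then
$$\Big|\int e^{i\Phi}H\Big|\le C\sigma^{-1}\Big(\sup|H|+\int|H'|\Big).$$
If instead $|\Phi''|\ge\sigma$, the same holds with $\sigma^{-1/2}$ in place of $\sigma^{-1}$.

Take $\Phi(\tau)=\pm c\tau-B/\tau$. If $B\le c\Lambda^2/2$, then $|\Phi'|\ge c/2$ on the block. Otherwise, $|\Phi''|\ge c/(8\Lambda)$. In both cases, the term $\boldsymbol j$ contributes at most
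$$C\Lambda^{-k/2}\prod_l(1+j_l^2/x)^{-k}.$$
The sum of these products over $\boldsymbol j\ne\mathbf 0$ is $O(x^k)$ for $x\le1$ and $O(x^{d/2})$ for $x\ge1$. So the block contributes at most
$$C\lambda_*^{-k/4}\min\{x^{k/2},x^{-1/2}\}.$$
Summing over the dyadic blocks proves (13). ∎

## Appendix D: Proof of Theorem 2

We have $\psi_\delta(t)\le\min\{t^2,2\delta|t|\}$, so for this generator $T_\lambda\le\min\{Z_\lambda^2,2\delta|S|\}$. Suppose that $\delta\to0$ while $\boldsymbol\lambda$ converges in $[0,\infty]^d$ to a vector with exactly $r$ infinite entries. The terms with a finite limit tend to zero in probability. The others are bounded by variables that converge in distribution to $\chi_1^2$. Hence
$$\liminf\Pr(W_{\boldsymbol\lambda}\le c)\ge F_r(c),\qquad c>0.\tag{15}$$

*Part 1.* For $c>q$, we have $F_r(c)\ge F_d(c)>1-\epsilon$. By (15) and the compactness of $[0,\infty]^d$, it follows that $c_{\psi_\delta}\le c$ for small $\delta$.

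*Part 2.* Apply Lemma 1 with $c=q$. Choose $x$ with $\Omega(x)<0$, and let $\lambda=(x+N)^2/q$ for a large integer $N$. Since $k/4<1$, the right-hand side of (4) is less than $F_d(q)$. Thus (3) fails at $(\lambda,\infty,\dots,\infty)$.

*Part 3.* For $y\ge0$ and $0\le u<1$, the inequality of arithmetic and geometric means gives
$$2\sqrt{y(y+Z_\lambda^2)}\le(1-u)(y+Z_\lambda^2)+\frac{y}{1-u}.$$
For $y=\delta^2M$, the left-hand side equals $T_\lambda+2y$. Therefore
$$T_\lambda\le(1-u)Z_\lambda^2+\frac{\delta^2Mu^2}{1-u}.\tag{16}$$

Let $\gamma=q/(2d)$, and define
$$p(u)=\Pr\big((1-u)G_1^2+G_2^2+\dots+G_d^2\le q-\gamma u\big).$$
The ratio $R=G_1^2/\sum_lG_l^2$ has mean $1/d$ and is independent of $\sum_lG_l^2$. Hence
$$p(u)=\mathbb E\,F_d\Big(\frac{q-\gamma u}{1-uR}\Big),\qquad p'(0)=\gamma g_d(q)>0.$$
So there are $\kappa>0$ and $u_0\in(0,\frac12]$ such that $p(u)\ge F_d(q)+\kappa u$ on $[0,u_0]$.

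Condition (3) holds with equality if $\lambda_*=\infty$. Suppose that $1\le\lambda_1=\lambda_*<\infty$, and choose
$$u=\min\Big\{u_0,\frac\gamma{4\delta^2\lambda_*}\Big\}.$$
By Chebyshev's inequality, the count $M$ of the first term is at most $2\lambda_*$ with probability at least $1-1/\lambda_*$. On this event, the last term in (16) is at most $\gamma u$. We use (16) for $l=1$ and $T_{\lambda_l}\le Z^2_{\lambda_l}$ for $l\ge2$. Since $k\ge4$, Lemma 2 yields
$$\Pr(W_{\boldsymbol\lambda}\le q)\ge F_d(q)+\kappa u-C_0/\lambda_*,$$
where $C_0$ depends only on $k$ and $\epsilon$. Thus (3) holds whenever
$$\delta^2\le\frac{\kappa\gamma}{4C_0}\qquad\text{and}\qquad\lambda_*\ge L\triangleq\max\Big\{1,\frac{C_0}{\kappa u_0}\Big\}.$$

The set $\{\lambda_*\le L\}$ is compact and does not depend on $\delta$. Its points have at most $d-1$ infinite entries, and $F_{d-1}(q)>F_d(q)$. By (15), condition (3) also holds on this set for small $\delta$. ∎

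## Appendix E: Proof of Theorem 4

For $\psi(t)=t^2$ and $c=q$, (5) becomes
$$A=\tfrac12g_{d+2}(q)\Big(1-\frac q{d+2}\Big).$$
If $\epsilon\ge1/2$, then $q$ is at most the median of $\chi_d^2$, which is less than $d$. So $A>0$, and (3) fails as in the proof of Theorem 3. From now on, $\epsilon<1/2$, and constants do not depend on $d$.

### A. Estimates for One Letter

Let $\zeta_\lambda(\tau)=\mathbb E\,e^{i\tau Z_\lambda^2}$. We show that
$$\mathbb EZ_\lambda^2=1-e^{-\lambda},\qquad\frac1{1+\lambda}\le2-\operatorname{Var}Z_\lambda^2\le\frac8{1+\lambda},\tag{17}$$
$$|\zeta_\lambda^{(r)}(\tau)-\zeta_\infty^{(r)}(\tau)|\le\frac{C(1+|\tau|)^4}{1+\lambda},\qquad r=0,1,2,3,\tag{18}$$
$$|\zeta_\lambda(\tau)|\le C\tau^{-1/10},\qquad1\le\tau\le\lambda .\tag{19}$$
All three are immediate for $\lambda=\infty$. For finite $\lambda$, we use
$$\frac1{1+\lambda}\le\mathbb E\frac1{M+1}\le\frac2{1+\lambda}.$$

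Given $M=m\ge1$, the first two moments of $Z_\lambda^2$ are $1$ and $3-2/m$. Hence
$$2-\operatorname{Var}Z_\lambda^2=e^{-\lambda}(1+e^{-\lambda})+2\,\mathbb E\big[\mathbf 1\{M\ge1\}/M\big].$$
This lies between $\mathbb E\frac1{M+1}$ and $4\,\mathbb E\frac1{M+1}$, which proves (17).

For (18), condition on $M=m$ and replace the signs by Gaussian variables one at a time. Their first three moments agree, and the fourth derivative of $x^{2r}e^{i\tau x^2}$ is at most $C(1+|\tau|)^4(1+|x|)^{10}$ in modulus. The total error is at most $C(1+|\tau|)^4/(m+1)$, a bound that also holds for $m=0$. Averaging over $M$ gives (18).

For (19), we may assume that $\lambda$ is large. Given $M$, take two independent vectors of $M$ signs, with sums $S$ and $S'$. They differ in $N$ positions and agree in $K$ positions, where $N$ and $K$ are independent Poisson variables of mean $\lambda/2$. Let $U$ and $U'$ be the sums of the first vector over these two sets of positions. Then $S^2-S'^2=4UU'$.

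Let $\mathcal E$ be the event that $N,K\in[\lambda/4,\lambda]$, and put $\theta=4\tau U/(N+K)$. By Jensen's inequality and by averaging over $U'$,
$$|\zeta_\lambda(\tau)|^2\le\mathbb E\big[\mathbf 1_{\mathcal E}|\cos\theta|^K\big]+\frac C\lambda\le\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-\lambda\sin^2\theta/8}\big]+\frac C\lambda.\tag{20}$$

We need an elementary bound. Let $(\pi_j)$ be a unimodal probability mass function bounded by $C\lambda^{-1/2}$. Let $\theta_j$ be monotone on an interval of integers, with increments of modulus between $\alpha$ and $C\alpha$. Then, summing over this interval,
$$\sum_j\pi_je^{-\lambda\sin^2\theta_j/8}\le C'\Big(\alpha+\frac1{\alpha\lambda}\Big).\tag{21}$$
To prove this, we may assume that $\alpha$ is small. Split the interval into runs on which the multiple of $\pi$ nearest to $\theta_j$ is constant. On each run, the exponentials sum to $O(1+1/(\alpha\sqrt\lambda))$. All runs except the first and the last have length of order $1/\alpha$. By unimodality, the maxima of $\pi_j$ over the runs therefore sum to $O(\alpha+\lambda^{-1/2})$. Multiplying the two bounds gives (21).

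If $\tau\le\lambda^{3/4}$, apply (21) to the binomial variable $(U+N)/2$, given $(N,K)$. Here $\alpha$ is of order $\tau/\lambda$, so (20) is $O(\tau/\lambda+1/\tau)=O(\tau^{-1/3})$.

If $\lambda^{3/4}\le\tau\le\lambda$, apply (21) to $K$, given $(N,U)$ with $U\ne0$. Here $\alpha$ is of order $\tau|U|/\lambda^2$. For $N\in[\lambda/4,\lambda]$, we have $\Pr(U=u\mid N)\le C\lambda^{-1/2}$ and $\mathbb E[|U|\mid N]\le\sqrt\lambda$. So (20) is
$$O\big(\lambda^{-1/2}+\tau\lambda^{-3/2}+\tau^{-1}\sqrt\lambda\ln\lambda\big)=O(\tau^{-1/5}).$$
This proves (19).

### B. Many Letters

Suppose that $\Pr(W_{\boldsymbol\lambda}>q)>\epsilon$ along a sequence with $d\to\infty$. Define
$$s=\frac1d\sum_l\frac1{1+\lambda_l}>0,\qquad W^\circ=W_{\boldsymbol\lambda}-\mathbb EW_{\boldsymbol\lambda},\qquad \rho^2=\frac{\operatorname{Var}W^\circ}{2d}.$$
By (17), we have $s/2\le1-\rho^2\le4s$ and
$$\Pr(W^\circ>q-d)>\epsilon.\tag{22}$$
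Moreover, $(q-d)/\sqrt{2d}$ tends to the upper $\epsilon$-quantile of $G$, which is positive.

If $\rho\to\rho_0<1$ along a subsequence, then $W^\circ/\sqrt{2d}$ converges in distribution to $\rho_0G$, because the summands have bounded third moments. This contradicts (22). Hence $\rho\to1$ and $s\to0$.

Let $W'=\rho\sum_l(G_l^2-1)$, which has the same mean and variance as $W^\circ$. We have $1/\rho\ge1+s/4$, and $g_d$ is of order $d^{-1/2}$ on $[q,\,q+(q-d)s/4]$. So there is a constant $\kappa>0$ with
$$\Pr(W'>q-d)\le\epsilon-\kappa s .$$
To contradict (22), it suffices to show that the distribution functions of $W^\circ$ and $W'$ differ by $o(s)$.

Let $\xi_l$ and $\xi$ be the characteristic functions of $Z_{\lambda_l}^2-\mathbb EZ_{\lambda_l}^2$ and $\rho(G^2-1)$, and let $L=1/(4s)$. The density of $W'$ is $O(d^{-1/2})$. By Esseen's smoothing inequality [19, Sec. XVI.3], the difference is at most
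$$C\int_0^L\Big|\prod_l\xi_l(\tau)-\xi(\tau)^d\Big|\frac{d\tau}\tau+\frac{C}{L\sqrt d}.$$
The last term is $O(s/\sqrt d)$.

For $\tau\le1/2$, we have $|\zeta_\lambda(\tau)-1|\le1/2$. The function $\sum_l\ln\xi_l-d\ln\xi$ and its first two derivatives vanish at zero. By (18), its third derivative is $O(sd)$. For large $d$, we also have $|\xi(\tau)|^d\le e^{-d\tau^2/2}$ on this range. Hence the integrand is at most $Csd\tau^2e^{-d\tau^2/4}$, and this range contributes $O(s/\sqrt d)$.

Finally, let $1/2\le\tau\le L$. By Markov's inequality, at least $d/2$ indices satisfy $1/(1+\lambda_l)\le2s$, and hence $\lambda_l\ge L$. Note that $L\to\infty$. Using (18) for bounded $\tau$ and (19) for large $\tau$, we find a constant $\gamma>0$ such that $|\xi_l(\tau)|\le(1+\tau)^{-\gamma}$ for these indices. The same bound holds for $|\xi(\tau)|$.

By (17) and (18), $\sum_l|\xi_l-\xi|\le Csd(1+\tau)^4$. Replacing the factors one at a time gives
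$$\Big|\prod_l\xi_l(\tau)-\xi(\tau)^d\Big|\le Csd\,(1+\tau)^{4-\gamma(d/2-1)}.$$
So this range also contributes $o(s)$. ∎

## Appendix F: Proof of Proposition 1

A bounded generator satisfies $\psi(t)\le Ct^2$, so $\operatorname{Var}T_\lambda$ is bounded uniformly in $\lambda$. Chebyshev's inequality gives $c_\psi\le d\sup_\lambda\mathbb ET_\lambda+O(\sqrt d)$. The law of large numbers, applied with all $\lambda_l$ equal, gives $\liminf c_\psi/d\ge\sup_\lambda\mathbb ET_\lambda$. Since $q/d\to1$, the first limit follows.

For the second limit, let $\sigma=\sup_{t\ne0}\psi(t)/\psi_{\rm JS}(t)\ge1$, and note that $q\sim2\ln(1/\epsilon)$. The Chernoff bound for the binomial distribution gives $\Pr(T_\lambda>\sigma x)\le2e^{-x/2}$, and the same bound holds for $\lambda=\infty$. Hence $W_{\boldsymbol\lambda}$ is stochastically dominated by $\sigma(2d\ln2+\chi^2_{2d})$, so $\limsup c_\psi/q\le\sigma$.

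Conversely, fix $0<|t|<1$ and $0<\eta<1$. Let
$$m=\Big\lfloor\frac{2(1-\eta)\ln(1/\epsilon)}{\psi_{\rm JS}(t)}\Big\rfloor,\qquad\boldsymbol\lambda=(m,0,\dots,0),$$
and choose $s\equiv m\pmod2$ with $|s-mt|\le1$. By Stirling's formula,
$$\Pr(M=m,\,S=s)=e^{-m\psi_{\rm JS}(t)/2+o(m)},$$
which exceeds $\epsilon$ for small $\epsilon$. Thus $c_\psi\ge m\psi(s/m)$, and $\liminf c_\psi/q\ge(1-\eta)\psi(t)/\psi_{\rm JS}(t)$. Taking the supremum over $t$ and $\eta$ completes the proof. ∎
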